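# Sparsify First, Then Take Powers: Agentwise Guarantees for Higher-Order Opinion Trajectories on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the higher-order Friedkin–Johnsen model, agents influence one another through a polynomial of degree $T$ in the random-walk matrix of a network. The algorithm proposed with the model sparsifies this polynomial. Its error bound for a single agent grows polynomially with the number $n$ of agents and with the inverse of the smallest resistance parameter. We ask whether one can sparsify the network itself, before the polynomial, the resistances or the opinions are known, and still follow every agent through every round.

For undirected networks the answer is yes. Let $\Delta$ be the ratio of the largest to the smallest weighted degree. Sample $O(n\epsilon^{-2}\log^3(nTt_0\Delta/\delta))$ edges according to effective resistances in the bipartite double cover. For each instance with opinions in $[0,1]$ that is chosen independently of the sample, with probability $1-\delta$ all opinions in the first $t_0$ rounds are preserved within $\epsilon$. The parameters may change from round to round. We also show that, for $n^{-1/5}\le\epsilon\le1/17$, reweighted subgraphs chosen independently of the opinions need $\Omega(n\epsilon^{-2}\log n)$ edges on some networks.

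**Keywords:** opinion dynamics · random walk · graph sparsification · entrywise error · spectral graph theory

## 1 Introduction

Models of opinion formation in social networks are used to predict both the mood of a population and the positions of its individual members. In the Friedkin–Johnsen (FJ) model (Friedkin and Johnsen 1990), each agent repeatedly combines an innate opinion with the opinions of its neighbors. Zhang et al. (2021) added long-range influence by replacing the transition matrix $P$ with $\sum_{r\le T}\beta_rP^r$. They sparsified this polynomial by the path sampling of Cheng et al. (2015). For a sparsifier of spectral error $\epsilon$, their bound on the error of an agent in round $t$ is of order
$$\epsilon\sqrt{n\Delta}\,\min\{t,1/\alpha_{\min}\}.$$
Here $\Delta=d_{\max}/d_{\min}$, and $\alpha_{\min}$ is the smallest resistance parameter. This bound is informative only for $\epsilon$ of order at most $n^{-1/2}$, where general sparsification theorems no longer save any edges.

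Much is known about aggregate errors. Spectral sparsifiers (Spielman and Srivastava 2011; Batson et al. 2012) preserve the polarization–disagreement index (Musco et al. 2018). Unit-circle and singular-value sparsifiers preserve all powers of a walk (Ahmadinejad et al. 2020, 2023; Anand 2026). Their guarantees are in the degree-weighted 2-norm, and passing to a single agent again loses a factor $\sqrt n$, even on regular graphs. Fitz-Gibbon et al. (2026) optimize sparsifiers for the squared error of diffusion trajectories, averaged over initial conditions. For random graphs, Xing and Johansson (2023) prove concentration of final opinions, with bounds that depend on the influence of the stubborn agents.

There is an elementary way to avoid the factor $\sqrt n$: apply a scalar concentration inequality to each multiplication by $P$, and add the errors. For $H$ walk steps this needs about $nH^2/\epsilon^2$ edges, so it saves nothing once $H\ge\sqrt n$. To our knowledge, no earlier result follows every agent of an arbitrary undirected network for polynomially many rounds with nearly linearly many edges.

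In this paper we prove such a result, and we reverse the order of the two operations. The network is sampled first, and the higher-order model is run on the sample. With
$$O\big(n\epsilon^{-2}\log^3(nTt_0\Delta/\delta)\big)$$
edges, each instance with opinions in $[0,1]$ that is fixed independently of the sample is reproduced within $\epsilon$, at every agent and in every round $t\le t_0$, with probability $1-\delta$ (Theorem 2). For constant parameters with $\alpha_{\min}>0$, replacing $t_0$ by $1/(\epsilon\alpha_{\min})$ covers all rounds and the equilibrium.

A special case concerns random walks alone. On an unweighted graph, $O(n\epsilon^{-2}\log^3n)$ edges give $\|\tilde P^tf-P^tf\|_\infty\le\epsilon$ for all $t\le n^{O(1)}$, with high probability for each fixed $f\in[0,1]^n$. We also obtain an agentwise guarantee for path sampling, and a lower bound within a factor $O(\log^2n)$ when $T,t_0,\Delta,1/\delta$ are polynomial in $n$ and $n^{-1/5}\le\epsilon\le1/17$.

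The proof writes an opinion as the payoff of a walk stopped by a time-dependent rule. Its main step is a deterministic bound on the changes caused by deleting single edges: their maximum, their sum of squares, and their signed sum. A reverse martingale, in the spirit of the jackknife (Efron and Stein 1981), turns these into concentration. We borrow the idea of controlling gradients of a heat kernel by entropy, which appears in Benjamini et al. (2015) and, for electrical flows, in Gurel-Gurevich et al. (2026).

## 2 Preliminaries

This section fixes notation and recalls the model and two concentration inequalities.

### 2.1 Graphs and Their Matrices

Graphs are undirected and weighted, with $n\ge2$ nodes, none of them isolated. Loops and parallel edges are allowed. An edge $j$ with ends $u,v$ and weight $w_j$ has adjacency matrix $A_j=w_j(\mathbf e_u\mathbf e_v^\top+\mathbf e_v\mathbf e_u^\top)$. Put
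$$A=\sum_jA_j,\qquad d=A\mathbf 1,\qquad D=\operatorname{diag}(d),\qquad P=D^{-1}A,\qquad \Delta=d_{\max}/d_{\min}.$$
For a symmetric nonnegative matrix $B$, the Laplacian of its bipartite double cover is
$$\hat L(B)=\begin{pmatrix}\operatorname{diag}(B\mathbf 1)&-B\\-B&\operatorname{diag}(B\mathbf 1)\end{pmatrix}.$$
Its quadratic form at $\binom fg$ is $\sum_{u,v}B_{uv}(g(v)-f(u))^2$.

### 2.2 Norms and Concentration Inequalities

Products, roots and inequalities of vectors are entrywise. Write $(f,g)=\sum_ud_uf(u)g(u)$, $\|f\|_1=(|f|,\mathbf 1)$ and $\|f\|_2^2=(f,f)$. The matrix $P$ is self-adjoint for this inner product. The symbol $\lesssim$ hides absolute constants, and $c,C$ denote positive absolute constants.

*Matrix Chernoff bound* (Tropp 2012). Let $X_1,\dots,X_N$ be i.i.d. positive semidefinite $k\times k$ matrices with mean $B$ and $X_1\preceq\kappa B$. Then $\frac12B\preceq\frac1N\sum_jX_j\preceq\frac32B$, except with probability at most $2ke^{-N/(12\kappa)}$.

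*Freedman's inequality* (Freedman 1975). Suppose that martingale differences are bounded by $b$ in absolute value, and that their conditional variances always sum to at most $v$. Then their sum has absolute value at most $\sqrt{2v\lambda}+b\lambda$, except with probability at most $2e^{-\lambda}$.

### 2.3 Higher-Order FJ Model

An *instance* consists of a probability vector $\beta=(\beta_1,\dots,\beta_T)$, a matrix $\Lambda=\operatorname{diag}(\alpha)$ with $\alpha\in[0,1]^n$, and vectors $s,x^{(0)}\in[0,1]^n$. Opinions evolve by
$$x^{(t+1)}=\Lambda s+(I-\Lambda)\sum_{r=1}^T\beta_rP^rx^{(t)}.\tag{1}$$
In a *time-varying* instance, $\beta,\Lambda,s$ are prescribed separately for each round.

## 3 Sampled Opinion Dynamics Model

In this section we define the sampled dynamics and express opinions through stopped walks.

### 3.1 Edge Samplers

**Definition 1.** A *$\kappa$-sampler* for $A$ is a random weighted edge, taking finitely many values, whose adjacency matrix $Y$ satisfies $\mathbb EY=A$ and, always, $\hat L(Y)\preceq\kappa\hat L(A)$.

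**Lemma 1.** Every graph has a $2n$-sampler supported on its own edges.

*Proof.* The two lifts of edge $j$ have the same effective resistance $\hat R_j$ in the double cover. With $\omega_j=2w_j\hat R_j$ we have $\hat L(A_j)\preceq\omega_j\hat L(A)$, and $\omega=\sum_j\omega_j=\operatorname{rank}\hat L(A)\le2n$. Take $Y=(\omega/\omega_j)A_j$ with probability $\omega_j/\omega$. ∎

This is the sampler of Spielman and Srivastava (2011), applied to the double cover. The need to control both ends of the spectrum when taking powers is familiar from Cheng et al. (2015).

**Algorithm 1.**

1. Draw $M$ independent edges $Y_1,\dots,Y_M$ from a sampler, and set $\tilde A=\frac1M\sum_jY_j$.
2. Set $\tilde P=\operatorname{diag}(\tilde A\mathbf 1)^{-1}\tilde A$. An isolated node counts as a failure.
3. Given an instance, run (1) from $x^{(0)}$ with $\tilde P$ in place of $P$, and return the iterates $\tilde x^{(t)}$.

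**Example.** Three cases with $T=1$ and $x^{(0)}=s$ explain the form of our guarantee.

I. *Spectral similarity alone is insufficient.* In $K_n$ with $n$ odd, double the edges from node 1 to half of the other nodes, and delete its remaining edges. The Laplacian changes by at most $1+\sqrt{n-1}$ in operator norm, so the spectral error is at most $2/\sqrt n$. Let $s$ indicate that half, and let $\Lambda=I/2$. Then $x^{(1)}_1$ changes from $1/4$ to $1/2$.

II. *The instance cannot depend on the sample.* A subgraph of $K_n$ with $o(n^2)$ edges has a node with $o(n)$ neighbors. If $s$ indicates these neighbors and $\Lambda=I/2$, that node has error $1/2-o(1)$ after one round.

III. *Ordinary effective resistances are insufficient.* Add one edge inside a side of $K_{n/2,n/2}$. Ordinary resistance sampling with $o(n^2)$ draws misses it with probability $1-o(1)$. If $\Lambda=0$ and $s$ indicates a side, the sampled opinions then alternate between 0 and 1 forever. The true opinions converge to a value near $1/2$.

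### 3.2 Opinions as Payoffs of Stopped Walks

**Definition 2.** A *stopping rule of horizon* $H\ge1$ consists of vectors $\gamma_a,b_a\in[0,1]^n$, $a\in\mathbb Z$, with $\gamma_a=\mathbf 1$ unless $0\le a<H$, and $b_a=0$ unless $0\le a\le H$. Its *value* is determined by
$$x_a=\gamma_ab_a+(1-\gamma_a)Px_{a+1}.\tag{2}$$

A walk at node $u$ at time $a$ stops with probability $\gamma_a(u)$ and then receives $b_a(u)$. Otherwise it takes a step. Its expected payoff is $x_a(u)\in[0,1]$.

**Lemma 2.** For every instance, possibly time-varying, and every $t\le t_0$, the vector $x^{(t)}$ is an average of values $x_0$ of stopping rules of horizon $Tt_0$. The rules and their probabilities do not depend on the graph.

*Proof.* Draw $r_1,\dots,r_t$ independently from $\beta$, and put $R_k=r_1+\dots+r_k$, with $R_0=0$. At times $R_0,\dots,R_{t-1}$, stop with probabilities $\alpha$ and payoffs $s$. At time $R_t$, stop surely with payoffs $x^{(0)}$. Do not stop at the times in between. Then
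$$x_0=\Lambda s+(I-\Lambda)P^{r_1}\big(\Lambda s+(I-\Lambda)P^{r_2}(\cdots x^{(0)})\big),$$
which has mean $x^{(t)}$. In the time-varying case, the $k$th segment uses the parameters of the $(t+1-k)$th update. ∎

## 4 Sensitivity Analysis

In this section we bound the effect of deleting an edge on the value of a stopping rule. Fix a graph, a rule of horizon $H$, and a number
$$\ell\ge\max\{1,\ln(nH\Delta)\}.$$
Scaling the weights does not change $P$, so assume $\sum_ud_u=1$. Then $d_{\min}\ge1/(n\Delta)$.

### 4.1 Differences of Powers

Put $S=P^2$. The first lemma is a finite version of the interpolation formula behind Bernstein's derivative inequality.

**Lemma 3.** For each integer $k\ge0$ there is a polynomial $\phi_k$ with nonnegative coefficients, degree at most $2k+1$, and $\phi_k(1)\lesssim\ell/(k+1)$, such that
$$|(S^{k+1}-S^k)f|\le\phi_k(S)|f|+2e^{-2\ell}\qquad\text{whenever }\|f\|_\infty\le1.$$

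*Proof.* Let $N=\lceil2\ell\rceil$. If $k<4N$, take $\phi_k(\lambda)=\lambda^k+\lambda^{k+1}$. Otherwise let $g$ be the largest odd integer not exceeding $k/(4N)$, and put $\xi_l=2l-1$. The numbers
$$k_l^\pm=k+\tfrac12\pm\tfrac12g\xi_l\qquad(1\le l\le N)$$
are integers in $[k/2,2k]$.

For $\lambda\in(0,1]$, let $\Pi$ be the polynomial of degree less than $2N$ that interpolates $t\mapsto\lambda^t$ at these points. Since $|\partial_t^{2N}\lambda^t|\le(2N)!/t^{2N}$, the interpolation error at $t=k$ and $t=k+1$ is at most $(2Ng/k)^{2N}\le4^{-N}$.

The polynomial $\xi\mapsto\Pi(k+\frac12+\frac12g\xi)-\Pi(k+\frac12-\frac12g\xi)$ is odd. Dividing it by $\xi$ and applying Lagrange's formula in the variable $\xi^2$, we get at $\xi=1/g$
$$\Pi(k+1)-\Pi(k)=\sum_{l\le N}c_l(\lambda^{k_l^+}-\lambda^{k_l^-}),\qquad c_l=\frac1{g\xi_l}\prod_{l'\le N,\ l'\ne l}\frac{\xi_{l'}^2-g^{-2}}{\xi_{l'}^2-\xi_l^2}.$$
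Differentiating $\cos(\pi\xi/2)=\prod_{l\ge1}(1-\xi^2/\xi_l^2)$ gives $\prod_{l'\ne l}|1-\xi_l^2/\xi_{l'}^2|=\pi\xi_l/4$. The factors with $l'>N$ are less than 1, so $|c_l|\le4/(\pi g\xi_l^2)$. Thus $\phi_k(\lambda)=\sum_l|c_l|(\lambda^{k_l^+}+\lambda^{k_l^-})$ satisfies $\phi_k(1)\lesssim1/g\lesssim\ell/k$.

The spectrum of $S$ lies in $[0,1]$. Hence the remainder, applied to $f$, has 2-norm at most $2\cdot4^{-N}$, and maximum norm at most $2\sqrt{n\Delta}\,4^{-N}\le2e^{-2\ell}$. ∎

### 4.2 Estimates for the Stopped Walk

Start the walk at node $i$ at time 0, and let $\tau$ be its stopping time. Its densities before and after the stopping test are
$$p_0=\mathbf e_i/d_i,\qquad q_a=(1-\gamma_a)p_a,\qquad p_{a+1}=Pq_a\quad(a\ge0).$$
Both are zero for $a<0$. Put $h_a=\sqrt{q_a}$, and note that $\sum_a\|\gamma_ap_a\|_1=1$.

All sequences of vectors below have finite support in time, and $\|f\|_\infty$ is taken over nodes and times. For such a sequence $f$, define functions of $(a,u,v)$ by
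$$f^-=f_a(u),\qquad f^+=f_{a+1}(v),\qquad\nabla f=f^+-f^-.$$
Write
$$\langle\varphi\rangle_j=\sum_{a,u,v}(A_j)_{uv}\,\varphi(a,u,v),\qquad W_j(f)=\langle q^-(\nabla f)^2\rangle_j.$$
Omitting the subscript means summing over all edges $j$. From $(\nabla f)^2=\nabla(f^2)-2f^-\nabla f$ and telescoping, we obtain
$$W(f)=\sum_a(\gamma_ap_a,f_a^2)-f_0(i)^2-2\sum_a(q_af_a,\,Pf_{a+1}-f_a).\tag{3}$$

**Lemma 4.** The following estimates hold.

(a) $W(x)\le3$.

(b) $\langle(\nabla h)^2\rangle\lesssim\ell$.

(c) $d_u\sum_a|q_{a+2}(u)-q_a(u)|\lesssim1$ for every node $u$.

(d) $\sum_a\|q_{a+2}-q_a\|_1\lesssim\ell^2$.

(e) $\sum_a(Pq_a,|x_{a+1}-x_{a-1}|)\lesssim\ell^3$.

*Proof.* (a) Use (3) and $|Px_{a+1}-x_a|\le\gamma_a$.

(b) The function $\psi(z)=(z+1/H)\ln(1+Hz)$ is nonnegative and increasing on $[0,\infty)$. The inequality $X\ln(X/Y)-X+Y\ge(\sqrt X-\sqrt Y)^2$ gives
$$\psi(z)-\psi(z')-\psi'(z')(z-z')\ge\big(\sqrt{z+1/H}-\sqrt{z'+1/H}\big)^2.$$
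Take $z=q_a(u)$ and $z'=p_{a+1}(v)$, and sum with weights $A_{uv}$. The linear term vanishes, so the left side sums to at most $(\psi(p_a)-\psi(p_{a+1}),\mathbf 1)$. The total over $0\le a<H$ is at most $(\psi(p_0),\mathbf 1)\lesssim\ell$.

Removing the terms $1/H$ changes each difference of roots by at most $H^{-1/2}$, and these changes have weighted sum of squares at most 1. The same holds for replacing $p_{a+1}$ by $q_{a+1}$, because $(\sqrt p-\sqrt q)^2\le p-q$. The remaining term $a=-1$ equals $\|q_0\|_1\le1$.

(c), (d) Put $\sigma_a=q_a-Pq_{a-1}$. Then $\sum_a\|\sigma_a\|_1\le2$ and $q_a=\sum_{a'\le a}P^{a-a'}\sigma_{a'}$. By superposition, it suffices to prove both bounds for sums over $a\le H$, with $d_uq_a(u)$ replaced by $P^a(v,u)$. Here $v$ is any node, and $P^a$ is read as zero for $a<0$.

Conditioning on the first visit to $u$ writes $(P^a(v,u))_a$ as the convolution of a subprobability sequence with $(P^a(u,u))_a$. The latter is an average of sequences $(\lambda^a)_{a\ge0}$ with $|\lambda|\le1$. Since $\sum_{a\ge0}|\lambda|^a(1-\lambda^2)\le2$, part (c) follows.

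For $a\ge0$, Lemma 3 gives $\sum_u|P^{a+2}(v,u)-P^a(v,u)|\lesssim\ell/(a+1)+e^{-2\ell}$. Summing gives (d).

(e) By the preceding bounds, $\sum_a\|Pq_a-q_{a-1}\|_1\lesssim\ell^2$. It therefore suffices to estimate $\sum_{0\le a<H}(q_a,|x_{a+2}-x_a|)$.

Let $\pi_{a,r}(u)$ be the probability that a walk at $u$ at time $a$ stops at one of the times $a,\dots,a+r-1$. Then $|x_a-P^rx_{a+r}|\le\pi_{a,r}$. Let $r$ range over the powers $2,4,8,\dots$ not exceeding $H$. Telescoping gives
$$x_{a+2}=\sum_rS^{r/2-1}(x_{a+r}-P^rx_{a+2r}).$$
Apply $I-S$, and use Lemma 3 and $|x_a-Sx_{a+2}|\le\pi_{a,2}$. This yields
$$|x_{a+2}-x_a|\le\pi_{a,2}+\sum_r\big(\phi_{r/2-1}(S)\,\pi_{a+r,r}+2e^{-2\ell}\big).$$
After pairing with $q_a$ and summing over $a$, the first term and the exponential terms contribute $O(1)$. There are $O(\ell)$ values of $r$, and $\phi_{r/2-1}(1)\lesssim\ell/r$. So it remains to prove
$$\sum_a(q_a,S^k\pi_{a+r,r})\lesssim r\ell\qquad(0\le k\le r).\tag{4}$$

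First take $k=r/2$. The vector $P^rq_a-p_{a+r}$ is nonnegative and has mass $\Pr(a<\tau<a+r)$. Thus $(P^rq_a,\pi_{a+r,r})\le\Pr(a<\tau<a+2r)$, and these probabilities sum to at most $2r$.

For general $k$ and any $\pi\in[0,1]^n$, apply the triangle inequality in $L^2$ of the measure $d_uS^k(u,v)$ to the functions $h_a(u)\sqrt{\pi(v)}$ and $h_a(v)\sqrt{\pi(v)}$. It gives
$$\Big(\sqrt{(q_a,S^k\pi)}-\sqrt{(q_a,\pi)}\Big)^2\le2(h_a,(I-S^k)h_a)\le2k\,(h_a,(I-S)h_a).$$
Using this for both $k$ and $r/2$, we get
$$(q_a,S^k\pi)\lesssim(q_a,S^{r/2}\pi)+r\,(h_a,(I-S)h_a).$$
Finally, $(h_a,(I-S)h_a)=\min_g\sum_{u,v}A_{uv}(g(v)-h_a(u))^2$. Taking $g=h_{a+1}$ and using (b) proves (4). ∎

### 4.3 Deleting an Edge

We can now prove the main deterministic estimate.

**Lemma 5.** Suppose that $\hat L(A_j)\preceq\rho\hat L(A)$ for every edge $j$, where $\rho\le c\ell^{-3}$. Let $y^j$ be the change in the value when edge $j$ is deleted. Then, for every node $i$,
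$$\max_j|y^j_0(i)|\lesssim\rho\ell,\qquad\sum_jy_0^j(i)^2\lesssim\rho\ell^2,\qquad\Big|\sum_jy_0^j(i)\Big|\lesssim\sqrt\rho\,\ell+\rho\ell^3.$$

*Proof.* The hypothesis gives $A_j\mathbf 1\le\rho d$, so no deletion isolates a node. It also gives $\langle(\nabla f)^2\rangle_j\le\rho\langle(\nabla f)^2\rangle$ for every $f$. Define
$$J_j=\langle(\nabla h)^2\rangle_j,\qquad\mu_j=\sum_a\mathbf 1^\top A_j\big(|q_{a+1}-q_{a-1}|+\gamma_ap_a\big),\qquad\nu_j=\sum_aq_a^\top A_j|x_{a+1}-x_{a-1}|,$$
and $\theta_j=J_j+\mu_j$. By Lemma 4,
$$J_j\lesssim\rho\ell,\quad\sum_jJ_j\lesssim\ell,\quad\mu_j\lesssim\rho,\quad\sum_j\mu_j\lesssim\ell^2,\quad\sum_j\nu_j\lesssim\ell^3.\tag{5}$$
In particular $\sum_j\theta_j^2\lesssim\rho\ell^2$. Also set
$$\eta=\max_j\|y^j\|_\infty\le1,\qquad U=\max_{a,u}\sum_jy_a^j(u)^2.$$

*Step 1: inequalities for one edge.* Since $A_j$ is symmetric,
$$2\langle g^-\nabla f\rangle_j+\langle\nabla g\,\nabla f\rangle_j=\sum_ag_a^\top A_j(f_{a+1}-f_{a-1})=-\sum_af_a^\top A_j(g_{a+1}-g_{a-1}).\tag{6}$$
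From $|\nabla q|\le2h^-|\nabla h|+(\nabla h)^2$ and Cauchy–Schwarz,
$$\langle|\nabla q||\nabla f|\rangle_j\le2\sqrt{J_jW_j(f)}+2J_j\|f\|_\infty.\tag{7}$$
Taking $g=q$ in the last form of (6) therefore gives
$$|\langle q^-\nabla f\rangle_j|\le\sqrt{J_jW_j(f)}+\theta_j\|f\|_\infty.\tag{8}$$
Next, $\nabla(hf)=h^-\nabla f+f^+\nabla h$. Applying the hypothesis to $hf$ yields
$$W_j(f)\le4\rho W(f)+4\rho\langle(f^+\nabla h)^2\rangle+2J_j\|f\|_\infty^2.\tag{9}$$
In particular $W_j(x)\lesssim\rho\ell$.

*Step 2: the equation for a deletion.* Fix $j$ and write $y=y^j$. Let $P'$ and $x'=x+y$ belong to the graph without $j$. Define
$$\zeta_a=P'x'_{a+1}-Px_{a+1},\qquad\chi=x_{a+1}(v)-(Px_{a+1})(u),\qquad\chi'=x'_{a+1}(v)-(P'x'_{a+1})(u).$$
By (2), $q_a\zeta_a=p_ay_a$ and $|\chi'-\nabla x'|\le\gamma_a(u)$. Since $\sum_v(A-A_j)_{uv}\chi'=0$, we have
$$\sum_v(A_j)_{uv}\chi'=d_u\,(Py_{a+1}-\zeta_a)(u).\tag{10}$$
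Multiplying by $q_a(u)$ and summing gives $y_0(i)=-\langle q^-\chi'\rangle_j$. Hence (8), applied to $x'$, gives
$$y_0^j(i)^2\lesssim J_j\big(W_j(x)+W_j(y^j)\big)+\theta_j^2.\tag{11}$$
The terms of first order cancel when we sum over $j$, because $\langle q^-\chi\rangle=0$. Moreover $q^-(\chi'-\chi)=q^-\nabla y-(\gamma py)^-$. Thus (8) also gives
$$\Big|\sum_jy_0^j(i)\Big|\le\sum_j\Big(\sqrt{J_jW_j(y^j)}+2\eta\theta_j\Big).\tag{12}$$

*Step 3: the energy of the change.* Multiplying (10) by $q_a(u)y_a(u)$ and summing gives
$$\langle q^-y^-\chi'\rangle_j=\sum_a(q_ay_a,Py_{a+1}-y_a)-\sum_a(\gamma_ap_a,y_a^2).$$
By (3), it follows that
$$W(y)\le-2\langle q^-y^-\chi'\rangle_j\le-2\langle q^-y^-\nabla y\rangle_j-2\langle q^-y^-\nabla x\rangle_j+2\eta\mu_j.$$
For the first term on the right, use $-2y^-\nabla y=(\nabla y)^2-\nabla(y^2)$ and apply (8) to $y^2$. This bounds it by
$$W_j(y)+2\eta\sqrt{J_jW_j(y)}+\eta^2\theta_j.$$
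For the second term, use the first form of (6) with $g=qy$, the identity $\nabla(qy)=q^-\nabla y+y^+\nabla q$, and (7). This bounds it by
$$\sqrt{W_j(y)W_j(x)}+2\eta\sqrt{J_jW_j(x)}+2\eta J_j+\eta\nu_j.$$
Therefore $W(y)\lesssim W_j(y)+W_j(x)+\eta(\theta_j+\nu_j)$. Insert this in (9). For small $c$ the term $O(\rho)W_j(y)$ is absorbed on the left, leaving
$$W_j(y^j)\lesssim\rho W_j(x)+\rho\eta(\theta_j+\nu_j)+\rho\big\langle((y^j)^+\nabla h)^2\big\rangle+\eta^2J_j.\tag{13}$$

*Step 4: closing the estimates.* Starting a rule at a later time gives another rule of horizon $H$, and does not increase $\eta$ or $U$. So bounds at $(0,i)$ in terms of $\rho,\ell,\eta,U$ hold at every time and node.

By (5) and (13), $W_j(y^j)\lesssim\rho\ell+\rho\eta\ell^3$. Now (11) gives $\eta^2\lesssim\rho^2\ell^2+\rho^2\ell^4\eta$. Hence
$$\eta\lesssim\rho\ell+\rho^2\ell^4\lesssim\rho\ell.$$
Summing (13) over $j$ gives
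$$\sum_jW_j(y^j)\lesssim\rho+\rho\eta\ell^3+\rho\ell U+\eta^2\ell\lesssim\rho\ell(1+U).$$
Summing (11) then gives $U\lesssim\rho\ell^2+\rho^2\ell^2U$, so $U\lesssim\rho\ell^2$. Consequently $\sum_jW_j(y^j)\lesssim\rho\ell$. The third assertion follows from (12), (5) and Cauchy–Schwarz. ∎

## 5 Fast Estimation of Opinion Trajectories

In this section we derive the error bound for Algorithm 1, apply it to path sampling, and prove a lower bound.

### 5.1 Approximation Error

Throughout, $0<\epsilon,\delta\le1/2$.

**Theorem 1 (Stopped walks).** Fix a node $i$ and a distribution over stopping rules of horizon $H$. Let $F(B)$ be the mean of $x_0(i)$ on the graph with adjacency matrix $B$. Form $\tilde A$ from
$$M\ge C\kappa\epsilon^{-2}\ln^3(nH\Delta/\delta)$$
draws of a $\kappa$-sampler for $A$. Then $|F(\tilde A)-F(A)|\le\epsilon$ with probability at least $1-\delta$.

*Proof.* Extend the sample to an infinite i.i.d. sequence. Put $B_N=Y_1+\dots+Y_N$, keeping the $N$ draws as separate edges. The function $F$ is continuous at $A$ and invariant under scaling. Thus $F(B_M)=F(\tilde A)$, and $F(B_N)\to F(A)$ almost surely.

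Let $E_N$ be the event that
$$\tfrac N4\hat L(A)\preceq\hat L(B_N)\preceq3N\hat L(A).$$
Apply the matrix Chernoff bound at $N=M,2M,4M,\dots$, and use monotonicity between these values. All $E_N$ with $N\ge M$ then hold, except with probability at most $8ne^{-M/(12\kappa)}\le\delta/2$.

On $E_N$, the degree ratio of $B_N$ is at most $12\Delta$. Lemma 5 therefore applies to $B_N$ with $\rho=4\kappa/N$ and $\ell=\ln(12nH\Delta)$. By convexity, its three conclusions also hold for averages of rules.

Let $\mathcal F_N$ be generated by the multiset $\{Y_1,\dots,Y_N\}$ and by $Y_{N+1},Y_{N+2},\dots$. These σ-fields increase as $N$ decreases, and $E_N\in\mathcal F_N$. Given $\mathcal F_N$, the graph $B_{N-1}$ is obtained by deleting a uniformly random edge of $B_N$. Let $X_N=F(B_{N-1})-F(B_N)$ on $E_N$, and $X_N=0$ otherwise. Lemma 5 gives
$$|X_N|\lesssim\frac{\kappa\ell}N,\qquad\mathbb E[X_N^2\mid\mathcal F_N]\lesssim\frac{\kappa\ell^2}{N^2},\qquad|\mathbb E[X_N\mid\mathcal F_N]|\lesssim\frac{\sqrt\kappa\,\ell}{N^{3/2}}+\frac{\kappa\ell^3}{N^2}.$$
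Fix $M'>M$ and put $\lambda=\ln(4/\delta)$. Apply Freedman's inequality to the centered variables, in decreasing order of $N$. Except with probability at most $\delta/2$,
$$\Big|\sum_{M<N\le M'}X_N\Big|\lesssim\ell\sqrt{\frac{\kappa\lambda}M}+\frac{\kappa(\ell\lambda+\ell^3)}M.$$
For large $C$ this bounds the sum by $\epsilon/2$. When all $E_N$ hold, the sum equals $F(B_M)-F(B_{M'})$. Letting $M'\to\infty$ and using Fatou's lemma finishes the proof. ∎

Lemma 2 and Theorem 1 give the main result.

**Theorem 2 (Every agent in every round).** Fix an undirected weighted graph and an instance of order $T$. Run Algorithm 1 with a $\kappa$-sampler; by Lemma 1 one may take $\kappa=2n$.

(i) Let $t_0\ge1$, and allow the instance to be time-varying. If $M\ge C\kappa\epsilon^{-2}\ln^3(nTt_0\Delta/\delta)$, then with probability at least $1-\delta$,
$$\max_{t\le t_0}\|\tilde x^{(t)}-x^{(t)}\|_\infty\le\epsilon.$$

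(ii) Suppose that the parameters are constant in time and $\alpha_{\min}>0$. If $M\ge C\kappa\epsilon^{-2}\ln^3\big(nT\Delta/(\alpha_{\min}\epsilon\delta)\big)$, then with probability at least $1-\delta$ the same bound holds for all $t\ge0$ and for the equilibria.

*Proof.* For (i), apply Theorem 1 with $H=Tt_0$ and failure probability $\delta/(nt_0)$ to each node and round.

For (ii), both update maps contract $[0,1]^n$ by the factor $1-\alpha_{\min}$ in the maximum norm. Take $t_0=\lceil\alpha_{\min}^{-1}\ln(4/\epsilon)\rceil$. In either process, every later iterate is within $\epsilon/4$ of iterate $t_0$. Apply (i) with accuracy $\epsilon/2$. ∎

**Complexity Analysis.** Constant-factor estimates of the resistances $\hat R_j$ give $\kappa=O(n)$. For polynomially bounded weight ratios, they can be computed with high probability in time nearly linear in the number $m$ of edges (Spielman and Srivastava 2011). By Horner's rule a round then costs $O(TM)$, against $O(Tm)$ on the original graph, so the saving occurs on dense networks. By a union bound, one sample serves polynomially many instances, with different coefficients, resistances and opinions, at a constant-factor increase in $M$.

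### 5.2 Path Sampling

Let the graph be simple, with $m$ edges. The sampler used by Zhang et al. (2021) chooses a length $r\le T$, an edge, and a position in $\{1,\dots,r\}$ for that edge, all uniformly. It extends the edge by random walks to a path $u_0,\dots,u_r$. It returns the edge $\{u_0,u_r\}$ with weight
$$\frac{2mrT\beta_r}Z,\qquad Z=\sum_{k=1}^r\frac2{A_{u_{k-1}u_k}}.$$
We have rescaled their weights by a common factor, which does not affect $\tilde P$. Loops are kept.

**Lemma 6.** This is an $8mT^2$-sampler for $A_\beta=D\sum_r\beta_rP^r$.

*Proof.* As in Cheng et al. (2015), give a path the weight $w=\prod_{k=1}^rA_{u_{k-1}u_k}\big/\prod_{k=1}^{r-1}d_{u_k}$. These weights, summed over paths with given ends, are the entries of $DP^r$. Orient the chosen edge at random. Given $r$, an ordered path is then drawn with probability $wZ/(4mr)$. Hence $\mathbb EY=A_\beta$.

The matrix $\hat L(B)$ is orthogonally equivalent, by a fixed transformation, to the direct sum of the two matrices $\operatorname{diag}(B\mathbf 1)\mp B$. It therefore suffices to prove
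$$(f(u_0)-\sigma f(u_r))^2\le4Z\,(f,(I-\sigma P^r)f)\qquad(\sigma=\pm1).\tag{14}$$
Split $f$ into its spectral parts for the nonnegative and the negative eigenvalues of $P$. Let $g$ be one part, and let $\varsigma=\pm1$ be the corresponding sign.

Suppose that $\sigma=\varsigma^r$. Lift the path to the double cover and erase its loops. Cauchy–Schwarz along the resulting path, applied to $\binom g{\varsigma g}$, gives
$$(g(u_0)-\sigma g(u_r))^2\le Z\,(g,(I-\varsigma P)g)\le Z\,(g,(I-\sigma P^r)g).$$
If instead $\sigma=-\varsigma^r$, then
$$(g(u_0)-\sigma g(u_r))^2\le2(d_{u_0}^{-1}+d_{u_r}^{-1})\|g\|_2^2\le2Z\,(g,(I-\sigma P^r)g).$$
Combining the two parts by $(X+Y)^2\le2X^2+2Y^2$ proves (14). ∎

**Corollary 1.** Fix an instance with constant $\beta$, and draw $M\ge CmT^2\epsilon^{-2}\ln^3(nt_0\Delta/\delta)$ path samples. With probability at least $1-\delta$, the first-order FJ iteration on the sampled graph is within $\epsilon$ of (1), at every agent and in every round $t\le t_0$.

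*Proof.* The graph $A_\beta$ has degrees $d$. Apply Theorem 2(i) to it, with order one. ∎

Here we normalize by the sampled degrees. Zhang et al. iterate with $I-D^{-1}\tilde L$, where $\tilde L$ is the sampled Laplacian. That matrix can have negative diagonal entries, and we make no claim about it.

### 5.3 A Lower Bound on the Number of Edges

**Theorem 3.** For every sufficiently large square $n$, there is a connected unweighted graph on $n$ nodes with the following property. Let $T=1$, $\Lambda=I/2$, $x^{(0)}=s$ and $n^{-1/5}\le\epsilon\le1/17$. Every reweighted subgraph with no isolated node and at most $cn\epsilon^{-2}\ln n$ edges has $\|\tilde x^{(1)}-x^{(1)}\|_\infty>\epsilon$ for a fraction $1-o(1)$ of the vectors $s\in\{0,1\}^n$.

*Proof.* Write $n=k^2$. Take $k$ cliques of size $k$, choose a port in each, and join the ports by a path. Put $g=\lfloor(17\epsilon)^{-2}\rfloor$ and $b=\lfloor\frac15\ln k\rfloor$. For large $k$ we have $bg\le(k-1)/2$. For small $c$ the subgraph has at most $nbg/8$ edges. So at least $k/2$ cliques contain a non-port node with at most $bg$ remaining neighbors.

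Let $u$ be such a node, and let $s$ be uniform. With $c_v=\tilde P_{uv}-P_{uv}$ and $\sigma_v=2s_v-1$, the error at $u$ is $\frac14\sum_vc_v\sigma_v$. The coefficients of the remaining neighbors sum to at least $1/2$. Divide these neighbors into at most $b$ blocks of size at most $g$.

For each block $B$, the Paley–Zygmund inequality and symmetry give, with probability at least $3/32$,
$$\sum_{v\in B}c_v\sigma_v\ge\frac12\Big(\sum_{v\in B}c_v^2\Big)^{1/2}\ge\frac1{2\sqrt g}\sum_{v\in B}|c_v|.$$
The terms outside the blocks have nonnegative sum with probability at least $1/2$. Thus the error is at least $1/(16\sqrt g)>\epsilon$ with probability at least $\frac12(3/32)^b\ge\frac12k^{-1/2}$. These events are independent for different cliques, so the probability that none occurs is at most $e^{-\sqrt k/4}$. ∎

By averaging, a random subgraph of this size that is chosen independently of $s$ fails with probability $1-o(1)$ for some fixed $s$. In contrast, spectral similarity needs only $O(n/\epsilon^2)$ edges (Batson et al. 2012).

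## 6 Conclusion

We showed that an undirected network can be sampled before any parameter of the higher-order FJ model is known. For each instance independent of the sample, every agent's trajectory is preserved with high probability. The number of edges needed per node depends only polylogarithmically on the network size, the degree ratio, the interaction order and the number of rounds. The same guarantee holds for walks stopped by rules that depend on the current node and time.

For polynomially bounded parameters and the range of $\epsilon$ in Theorem 3, the optimal number of edges lies between the orders $n\epsilon^{-2}\log n$ and $n\epsilon^{-2}\log^3n$. We have not closed this gap, nor determined whether the logarithmic dependence on $T$, $t_0$ and $\Delta$ can be removed.
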